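# Smoothed Complexity of Gradient Projection Successive Overrelaxation for Symmetric Linear Complementarity Problems and Linear Programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mangasarian and De Leone proved that the accumulation points of their gradient projection successive overrelaxation (GP-SOR) algorithm solve the symmetric linear complementarity problem. We bound the number of iterations without any condition number. Let the $k\times k$ matrix have norm at most one and $\nu$ negative eigenvalues. Draw the constant vector uniformly from a convex body containing a ball of radius $\sigma$. The expected number of iterates with norm at most $R$ and residual above $\varepsilon$ is then at most $\log(2R/\varepsilon)$ times a factor which, for fixed $\nu$, is polynomial in $k$, $R/\sigma$ and the splitting constants. The matrix is not perturbed, and the starting point and splittings may depend on the vector drawn. In this generality, exponential growth in $\nu$ is unavoidable. We also give high-probability bounds for identifying an exact solution, for positive semidefinite problems with a solution of bounded norm, and for linear programs with perturbed costs and right-hand sides and bounded primal-dual solutions.

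**Key Words:** SOR gradient projection, linear complementarity problem, smoothed analysis, parallel algorithms, linear programming.

## 1. Introduction

In [10] Mangasarian and De Leone introduced the GP-SOR algorithm for the linear complementarity problem (LCP)

$$Mz+q\ge0,\quad z\ge0,\quad z(Mz+q)=0 \tag{1.1}$$

with a symmetric $k\times k$ matrix $M$. An iteration obtains a direction from a projected sweep and then minimizes

$$f(z):=\tfrac12 zMz+qz \tag{1.2}$$

over the nonnegative points of the resulting line. Their main result [10, Theorem 3.2] is that the algorithm either stops at a solution or has only solutions as accumulation points. It gives no bound on the work required.

Later bounds for methods of this type are of two kinds. The first kind is logarithmic in the accuracy $\varepsilon$ but depends on conditioning. Luo and Tseng proved linear convergence of regular splittings when $f$ is bounded below on the orthant [8], and extended their analysis to feasible descent methods [9]. Wang and Lin [16] made the rate global for a class of convex problems. The error-bound constants in these results are not controlled by the dimension and the norms of the data. Similarly, the first-order linear programming method of [4] depends on the circuit imbalance of the matrix.

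The second kind needs no condition number but is polynomial in $1/\varepsilon$. Sufficient decrease gives $O(\varepsilon^{-2})$ iterations in general, and convex problems admit $O(1/\varepsilon)$ bounds such as those of [2]. (Josz [6] obtains an $o(1/N)$ gradient rate for certain unconstrained nonconvex problems, with problem-dependent constants.) For GP-SOR, no worst-case bound can be both logarithmic and free of conditioning. Example 3.4 exhibits one $2\times2$ matrix for which suitable vectors $q$ force order $1/\varepsilon$ iterations.

We show that both properties hold on average over $q$. Throughout, we scale the problem so that $\|M\|\le1$. The vector $q$ is uniformly distributed on a compact convex set $Q$ that contains a ball of radius $\sigma>0$. For example, $Q$ may be a small ball or cube about an arbitrary vector. Fix $R\ge\sigma$. Let $-\theta_1\le\dots\le-\theta_\nu$ be the negative eigenvalues of $M$, with $\theta_1:=0$ if there are none, and put

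$$\kappa:=\frac{kR}{\sigma},\qquad \Pi:=\min\Big\{2^k,\ \prod_{j=1}^{\nu}(1+4\kappa\theta_j)\Big\}. \tag{1.3}$$

Our main result, Theorem 3.2, bounds the expected number of iterates with norm at most $R$ and residual above $\varepsilon\in(0,R]$ by a multiple of

$$T(\varepsilon):=k\kappa\,\Pi\log\frac{2R}{\varepsilon}+\sqrt k\,\kappa^2+\theta_1k\kappa^4. \tag{1.4}$$

The multiple depends only on the two constants of the splitting. The algorithm and its hypotheses are those of [10], and the principal submatrices of $M$ may be singular or arbitrarily ill conditioned. For positive semidefinite $M$ we have $\Pi=1$, and for fixed $\nu$ the bound is polynomial.

This is a smoothed analysis in the sense of Spielman and Teng [15]. The closest results we know for first-order methods are those of Anagnostides and Sandholm [1] on zero-sum games and Xiong [17] on linear programs. Both concern monotone problems and randomize the matrix. Here the matrix is fixed, keeps its sparsity, and may be indefinite. Kelner and Spielman [7] used perturbed right-hand sides for a simplex method. Smale [14] used volumes of complementary cones in an average-case analysis of pivoting.

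Section 2 estimates the average size of the sets of approximate solutions of (1.1). Section 3 derives the main theorem, a rate for semidefinite problems that assumes no bound on later iterates, and examples showing which dependences are necessary. Section 4 treats the parallel algorithm and Section 5 treats linear programs.

We write $xy$ for the scalar product, $x_+$ for the componentwise positive part, and $\|\cdot\|$ for the Euclidean and spectral norms. The closed unit ball is $\mathbb B$ and the identity matrix is $\mathrm{Id}$. For an index set $I$, its complement is $J$, and $x_I$, $M_{JI}$ denote subvectors and submatrices. An empty matrix counts as nonsingular, with determinant one. The residual is $\operatorname{res}(z):=\|\min(z,Mz+q)\|$. It vanishes exactly at the solutions of (1.1) and has Lipschitz constant at most 2. Probabilities and expectations refer to $q\in Q$.

## 2. Approximate Solution Sets for the LCP

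Let $\Phi(x):=Mx_++x-x_+$. The solutions of (1.1) are the points $x_+$ with $\Phi(x)+q=0$. On the orthant $O_I:=\{x\mid x_I\ge0,\ x_J\le0\}$, the map $\Phi$ agrees with the linear map

$$\Phi_Ix:=(M_{II}x_I,\ M_{JI}x_I+x_J).$$

Define the compact convex sets

$$X_I(q,t):=\{x\in O_I\mid \|x_+\|\le2R,\ \|\Phi_Ix+q\|\le t\}$$

and, for $t>0$,

$$W(q,t):=\sum_{I:\,X_I(q,t)\ne\emptyset}\Big(1+\frac{\operatorname{diam}X_I(q,t)}{t}\Big). \tag{2.1}$$

This function is finite and upper semicontinuous in $q$. It will bound the number of iterations whose residual is of order $t$.

We use two standard facts about a compact convex set $Y\subset\mathbb R^k$ (see [13]).

**(F1)** Suppose $Y$ contains a ball of radius $\sigma$. Then $\operatorname{vol}(Y+s\mathbb B)\le(1+s/\sigma)^k\operatorname{vol}Y$. Every orthogonal projection of $Y$ on a hyperplane has $(k-1)$-volume at most $k\operatorname{vol}Y/(2\sigma)$, because the Steiner symmetral contains a double cone over that projection. Hence adding a segment of length $\ell$ multiplies the volume by at most $1+k\ell/(2\sigma)$. Also, a slab of width $\ell$ contains at most the fraction $k\ell/(2\sigma)$ of $Y$.

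**(F2)** For $0<t\le\rho$, the points within distance $t$ of the boundary of $Y$ have volume at most $2(t/\rho)\operatorname{vol}(Y+\rho\mathbb B)$. For the outer layer this follows from the nonnegativity of the coefficients of Steiner's polynomial. The inner layer has volume at most $t$ times the surface area, which is the linear coefficient of that polynomial.

The first lemma controls a linear piece even when it is singular.

**2.1 Lemma** (Volume and fibers of a thickened image) Let $A\in\mathbb R^{k\times k}$, let $Y$ be compact and convex, and let $t,\mu>0$. Put

$$Y(y):=\{x\in Y\mid\|Ax-y\|\le t\},\qquad V:=\det(A^TA+\mu^2\mathrm{Id})^{1/2}\operatorname{vol}\big(Y+\tfrac t\mu\mathbb B\big).$$

Then, with $\operatorname{diam}\emptyset:=0$,

$$\operatorname{vol}(AY+t\mathbb B)\le V,\qquad \int\operatorname{diam}Y(y)\,dy\le\frac{2kt}{\mu}V.$$

**Proof** By the singular value decomposition we may take $A=\operatorname{diag}(s)$ with $s\ge0$.

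Let $Z$ be a compact convex set invariant under coordinate reflections. We claim that $\operatorname{vol}(\operatorname{diag}(s)Y+Z)$ is nondecreasing in each $s_l\ge0$. The argument is that of Rogers and Shephard [11]. The projection of this set along the $l$th axis does not depend on $s_l$. The chord over a point of the projection has length

$$\max\{s_l(x_l-x'_l)+b_l-b'_l\},$$

where $(x,b)$ and $(x',b')$ range over a subset of $Y\times Z$ that does not depend on $s_l$. The volume is therefore convex in $s_l\in\mathbb R$. It is even by reflection, and the claim follows.

Let $\tilde s_l:=(s_l^2+\mu^2)^{1/2}$ and $\tilde A:=\operatorname{diag}(\tilde s)$. The claim and the inclusion $\tilde AY+t\mathbb B\subset\tilde A(Y+\frac t\mu\mathbb B)$ give the first inequality.

Let $h_m(y)$ be the width of $Y(y)$ along the $m$th axis, so that $\operatorname{diam}Y(y)\le\sum_mh_m(y)$. The integral of $h_m$ is the $(k+1)$-volume of

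$$\{(Ax+tb,\ x_m)\mid x\in Y,\ b\in\mathbb B\}.$$

The chords of this set parallel to the $y_m$ axis have length at most $2t$. Its projection along that axis is $A'Y+t\mathbb B'$, where $A'$ is $A$ with $s_m$ replaced by 1 and $\mathbb B':=\{b\in\mathbb B\mid b_m=0\}$. Increasing $s_l$ to $\tilde s_l$ for $l\ne m$, as above, gives

$$\int h_m\le2t\prod_{l\ne m}\tilde s_l\ \operatorname{vol}\big(Y+\tfrac t\mu\mathbb B\big)\le\frac{2t}{\mu}V.$$

Summing over $m$ completes the proof. ∎

The sum (2.1) can have $2^k$ terms. To bound it, we compare all its terms with disjoint subsets of the complementary cones of one positive definite matrix. The disjointness of those cones goes back to [12]. For use in Section 5 we also allow $M$ to be skew-symmetric, in which case we set $\nu:=0$ and $\Pi:=1$.

**2.2 Theorem** (Average size and stability of approximate solution sets) Let $M$ be symmetric or skew-symmetric with $\|M\|\le1$, and let

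$$0<t\le\rho:=\frac{R}{\sqrt k\,\kappa^2}.$$

There is an absolute constant $C_0\ge1$ with the following properties.

(a) $\mathbf E\,W(q,t)\le C_0k\kappa\,\Pi$.

(b) With probability at least $1-C_0\Pi t/\rho$, every $I$ with $X_I(q,t)\ne\emptyset$ has $M_{II}$ nonsingular and satisfies $X_I(q',0)\ne\emptyset$ whenever $\|q'-q\|\le t$.

**Proof** Put $\mu:=1/\kappa\le1/k$ and $\eta:=\rho/\mu=\sigma/k^{3/2}$. Define

$$Y_I:=\{x\in O_I\mid\|x_+\|\le2R,\ -\Phi_Ix\in Q+\rho\mathbb B\},$$

$$V_I:=\det(\Phi_I^T\Phi_I+\mu^2\mathrm{Id})^{1/2}\operatorname{vol}(Y_I+\eta\mathbb B).$$

Each $Y_I$ is compact and convex. We first prove that

$$\sum_IV_I\le e^{18}\operatorname{vol}Q\prod_{j=1}^\nu(1+4\kappa\theta_j). \tag{2.2}$$

Let $M_-$ be the positive semidefinite negative part of $M$ in the symmetric case, and zero in the skew-symmetric case. Put $\tilde M:=M+2M_-+2\mu\,\mathrm{Id}$. Then $\|\tilde M\|\le3$ and $z\tilde Mz>0$ for $z\ne0$.

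The substitution $a=x_I$, $y=M_{JI}x_I+x_J$ has determinant one. Since $\|x_J\|^2\le2\|y\|^2+2\|a\|^2$,

$$\|\Phi_Ix\|^2+\mu^2\|x\|^2\le\|M_{II}a\|^2+4\mu^2\|a\|^2+(1+2\mu^2)\|y\|^2.$$

Comparing determinants and using $(1+2\mu^2)^{k/2}\le e$ gives the first inequality in

$$\det(\Phi_I^T\Phi_I+\mu^2\mathrm{Id})^{1/2}\le e\det(M_{II}^TM_{II}+4\mu^2\mathrm{Id})^{1/2}\le e\det\tilde M_{II}. \tag{2.3}$$

The second inequality is an equality for skew-symmetric $M$. For symmetric $M$, the middle square root equals $|\det H|$, where $H:=M_{II}+2\sqrt{-1}\,\mu\,\mathrm{Id}$. Every complex vector $a$ satisfies $|a^*Ha|\le a^*\tilde M_{II}a$. Thus all eigenvalues of $\tilde M_{II}^{-1/2}H\tilde M_{II}^{-1/2}$ have modulus at most one, which proves (2.3).

The map $\tilde\Phi(x):=\tilde Mx_++x-x_+$ has Lipschitz constant at most 4, and its determinant on $O_I$ is $\det\tilde M_{II}$. It is also injective. Indeed, suppose $\tilde\Phi(x)=\tilde\Phi(x')$, and write $z=x_+$, $w=x_+-x$, and likewise for $x'$. Then

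$$(z-z')\tilde M(z-z')=(z-z')(w-w')=-zw'-z'w\le0,$$

so $z=z'$ and $w=w'$.

Let $s^I$ have entries $1$ on $I$ and $-1$ on $J$. The translate $Y_I':=Y_I+\eta\mathbb B+2\eta s^I$ lies in the interior of $O_I$. The sets $\tilde\Phi(Y_I')$ are therefore disjoint, and (2.3) gives

$$\sum_IV_I\le e\operatorname{vol}\bigcup_I\tilde\Phi(Y_I').$$

Every point of $Y_I'$ is within $3\eta\sqrt k=3\sigma/k$ of some $x\in Y_I$. Moreover,

$$\tilde\Phi(x)=\Phi(x)+2M_-x_++2\mu x_+,\qquad \|2\mu x_+\|\le4\sigma/k,\qquad\rho\le\sigma/k.$$

Hence the union lies in

$$-Q+\frac{17\sigma}{k}\mathbb B+4RM_-\mathbb B.$$

The last summand is contained in a sum of $\nu$ segments of lengths $8R\theta_j$. Now (F1) gives (2.2).

(a) For $q\in Q$ we have $X_I(q,t)=\{x\in Y_I\mid\|\Phi_Ix+q\|\le t\}$. Since $t/\mu\le\eta$, Lemma 2.1 yields

$$\int_QW(q,t)\,dq\le(1+2k\kappa)\sum_IV_I.$$

By (2.2), this proves (a) when $\Pi$ equals the product in (1.3).

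For the case $\Pi=2^k$ we bound each term of (2.1) separately. The term $I=\emptyset$ is at most 3. For $I\neq\emptyset$, let $s$ be the least singular value of $M_{II}$. Points $x,x'\in X_I(q,t)$ satisfy

$$\|x_I-x_I'\|\le\min\{4R,2t/s\}\le\frac{8Rt}{t+2Rs},\qquad\|x_J-x_J'\|\le\|x_I-x_I'\|+2t.$$

The term is thus at most $3+16R/(t+2Rs)$. It occurs only if $|uq_I|\le t+2Rs$, where $u$ is a unit left singular vector for $s$. By (F1) this has probability at most $k(t+2Rs)/\sigma$. The expectation of the term is therefore at most $3+16\kappa$.

(b) Put $\Omega_I:=-\Phi_IY_I$. Lemma 2.1 gives $\operatorname{vol}(\Omega_I+\rho\mathbb B)\le V_I$. By (F1), this volume is also at most $\operatorname{vol}(Q+2\rho\mathbb B)\le e^2\operatorname{vol}Q$. Consequently

$$\sum_I\operatorname{vol}(\Omega_I+\rho\mathbb B)\le e^{18}\,\Pi\operatorname{vol}Q.$$

By (F2), with probability at least $1-2e^{18}\Pi t/\rho$, the vector $q$ is farther than $t$ from the boundary of every $\Omega_I$. For such $q$, the condition $X_I(q,t)\ne\emptyset$ gives $q\in\Omega_I+t\mathbb B$ and hence $q+t\mathbb B\subset\Omega_I$. So $X_I(q',0)\ne\emptyset$ throughout this ball. The range of $\Phi_I$ contains a ball, so $M_{II}$ is nonsingular. ∎

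We also need a quantitative form of generic quadratic growth; see [3] for qualitative results. Its proof is the classical contact-set argument behind Jensen's lemma [5, Lemma A.3]. We write $f_q$ to display the dependence of (1.2) on $q$.

**2.3 Lemma** (Quadratic growth for most $q$) Let $0<\delta<1$, $\mu:=\delta/(2\kappa)$ and $Z:=\{z\ge0\mid\|z\|\le2R\}$. With probability at least $1-\delta$ there is $\bar z\in Z$ such that

$$f_q(z)\ge f_q(\bar z)+\tfrac\mu2\|z-\bar z\|^2\quad\text{for all }z\in Z. \tag{2.4}$$

**Proof** Let $G$ be the compact set of $q\in Q$ with this property. The point $\bar z=\bar z(q)$ is unique. Adding (2.4) for $q,q'\in G$ gives

$$(q-q')(\bar z'-\bar z)\ge\mu\|\bar z-\bar z'\|^2.$$

Hence $q\mapsto q+\mu\bar z(q)$ is nonexpansive on $G$ and does not increase volume.

Its image contains every $y$ with $y+2\mu R\mathbb B\subset Q$. To see this, let $\bar z$ minimize $f_y(z)-\frac\mu2\|z\|^2$ on $Z$. Then $q:=y-\mu\bar z$ lies in $Q$ and satisfies (2.4). These vectors $y$ include a homothetic copy of $Q$ with ratio $1-2\mu R/\sigma=1-\delta/k$. Therefore

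$$\operatorname{vol}G\ge(1-\delta/k)^k\operatorname{vol}Q\ge(1-\delta)\operatorname{vol}Q.\qquad∎$$

## 3. Complexity of the Serial GP-SOR Algorithm

In this section and the next, $M$ is symmetric. Fix $0<\gamma\le\beta$.

**3.1 GP-SOR Algorithm** [10] Start from $z^0\ge0$.

*Direction.* Choose $\omega>0$, a positive diagonal matrix $E^i$ and a matrix $K^i$ such that $B^i:=(\omega E^i)^{-1}+K^i$ satisfies

$$\|B^i\|\le\beta,\qquad dB^id\ge\gamma\|d\|^2\quad\text{for all }d. \tag{3.1}$$

Find $p^i$ with

$$p^i=\Big(z^i-\omega E^i\big(Mz^i+q+K^i(p^i-z^i)\big)\Big)_+. \tag{3.2}$$

Put $d^i:=p^i-z^i$, and stop if $d^i=0$.

*Stepsize.* Let $z^{i+1}$ minimize $f$ over the nonnegative points of the line $z^i+\lambda d^i$. Stop if $f$ is unbounded below there.

The hypotheses of [10, Algorithm 3.1] imply (3.1) for some $\gamma$ and $\beta$. A *run* is any sequence generated in this way. Its starting point and matrices may depend on $q$. From now on, $C$ denotes a positive quantity, possibly different at each occurrence, that depends only on $\beta$ and $\gamma$ and is bounded by a fixed polynomial in $\beta$ and $1/\gamma$.

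**3.2 Theorem** (Smoothed complexity of GP-SOR) Let $M$ be symmetric with $\|M\|\le1$. Let $q$ be uniform on a compact convex set containing a ball of radius $\sigma\le R$, and let $T$ be defined by (1.3) and (1.4).

(a) For every $\varepsilon\in(0,R]$ there is a finite measurable function $N_\varepsilon$ on $\mathbb R^k$ such that

$$\mathbf E\,N_\varepsilon(q)\le C\,T(\varepsilon),$$

and such that, for every $q$ and every run, at most $N_\varepsilon(q)$ iterates satisfy both $\|z^i\|\le R$ and $\operatorname{res}(z^i)>\varepsilon$.

(b) Let $0<\delta<1$ and $\varepsilon_\delta:=\delta R/(2C_0\sqrt k\,\kappa^2\Pi)$. With probability at least $1-\delta$, the following holds in every run. For all but at most $C\,T(\varepsilon_\delta)/\delta$ of the iterates with $\|z^i\|\le R$, the set $I:=\{j\mid p^i_j>0\}$ has $M_{II}$ nonsingular, and

$$z_I=-M_{II}^{-1}q_I,\qquad z_J=0$$

solves (1.1) exactly.

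**Proof** We first collect estimates for one iteration. Put

$$w^i:=Mz^i+q+B^id^i,\qquad v^i:=(M-B^i)d^i,\qquad\tau_i:=(1+\beta)\|d^i\|.$$

Equation (3.2) says that $p^i\ge0$, $w^i\ge0$ and $p^iw^i=0$. Thus $x^i:=p^i-w^i$ satisfies

$$x^i_+=p^i,\qquad\Phi(x^i)+q=\nabla f(p^i)-w^i=v^i,\qquad\|v^i\|\le\tau_i. \tag{3.3}$$

Also,

$$\nabla f(z^i)d^i=-w^iz^i-d^iB^id^i\le-\gamma\|d^i\|^2.$$

Comparing $z^{i+1}$ with the feasible steps $\lambda=1$ and $\lambda=\min\{1,\gamma\}$ gives

$$f(z^{i+1})\le f(p^i)\le f(z^i)+\tfrac12\tau_i^2,\qquad f(z^i)-f(z^{i+1})\ge\tau_i^2/C. \tag{3.4}$$

Next,

$$\operatorname{res}(z^i)\le\tau_i\le C\operatorname{res}(z^i). \tag{3.5}$$

The left inequality follows from $\min(p^i,w^i)=0$. For the right one, let $m:=\min(z^i,\nabla f(z^i))$. The vectors $z^i-m$ and $\nabla f(z^i)-m$ are nonnegative and complementary, as are $p^i$ and $w^i$. Hence $(d^i+m)(B^id^i+m)\le0$, which gives $\gamma\|d^i\|\le(1+\beta)\|m\|$.

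Finally, expanding $f$ at $p^i$ and using $w^i(p^i-y)\le0$, we obtain

$$f(p^i)-f(y)\le\tau_i\|p^i-y\|+\tfrac12\theta_1\|p^i-y\|^2\quad\text{for all }y\ge0. \tag{3.6}$$

(a) By (3.5) it suffices to count the iterations with $\|z^i\|\le R$ and $\tau_i>\varepsilon$. For $t=2^nR$ with $n\in\mathbb Z$, define the band

$$S_t:=\{i\mid\|z^i\|\le R,\ t/2<\tau_i\le t\}.$$

Let $S$ be a finite subset of $S_t$ with first element $i$ and last element $j>i$. By (3.4),

$$(|S|-2)\,t^2/C\le f(z^{i+1})-f(z^j)\le f(p^i)-f(p^j)+\tfrac12t^2.$$

Every nonempty $S\subset S_t$ therefore satisfies

$$|S|\le C\Big(1+t^{-2}\sup_{i,j\in S}|f(p^i)-f(p^j)|\Big). \tag{3.7}$$

This reduces the count to the spread of nearly critical values, in the spirit of Yomdin's quantitative Sard theorem [18]. We consider three ranges of $t$.

Suppose $t>R$. If $i,j$ lie in any such bands, then (3.5) and the Lipschitz property of the residual give $\tau_j\le C(\tau_i+4R)\le C\tau_i$. So at most $C$ of these bands are nonempty. In each of them $\|p^i\|\le2t$, and (3.6) and (3.7) give $|S_t|\le C$.

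Suppose $\rho<t\le R$. Then $\|p^i\|\le2R$, and the same inequalities give

$$|S_t|\le C\big(R/t+\theta_1R^2/t^2\big).$$

Since $R/\rho=\sqrt k\,\kappa^2$, these bands contain at most $C(\sqrt k\,\kappa^2+\theta_1k\kappa^4)$ indices altogether.

Suppose $t\le\rho$. Divide $S_t$ according to the support $I$ of $p^i$. If $i,j$ have the same support $I$, then $x^i,x^j\in X_I(q,t)$ by (3.3). Since $w^i$ and $w^j$ vanish on $I$,

$$|f(p^i)-f(p^j)|=\tfrac12\big|(v^i+v^j)(p^i-p^j)\big|\le t\operatorname{diam}X_I(q,t).$$

Applying (3.7) to each class gives $|S_t|\le CW(q,t)$.

We may therefore take

$$N_\varepsilon(q):=C\Big(\sqrt k\,\kappa^2+\theta_1k\kappa^4+\sum_{t=2^nR\in(\varepsilon,\rho]}W(q,t)\Big).$$

The sum has at most $\log_2(2R/\varepsilon)$ terms, so Theorem 2.2(a) proves (a).

(b) By Markov's inequality, $N_{\varepsilon_\delta}(q)\le C\,T(\varepsilon_\delta)/\delta$ with probability at least $1-\delta/2$. The conclusion of Theorem 2.2(b) with $t=\varepsilon_\delta$ also holds with probability at least $1-\delta/2$. Suppose both hold. The proof of (a) shows that all but $N_{\varepsilon_\delta}(q)$ of the iterates in the ball have $\tau_i\le\varepsilon_\delta$. For these, $x^i\in X_I(q,\varepsilon_\delta)$. Hence $M_{II}$ is nonsingular and $X_I(q,0)\ne\emptyset$, which is the assertion. ∎

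Part (a) contains [10, Theorem 3.2], because $N_\varepsilon(q)$ is finite for every $q$. An accumulation point with positive residual would produce infinitely many counted iterates for suitable $R$ and $\varepsilon$.

When the iterates stay in a known ball, the theorem counts all iterations. For example, suppose $zMz\ge\alpha\|z\|^2$ for all $z\ge0$, with $\alpha>0$, and let $z^0=0$. Then $f(z^i)\le0$ gives $\|z^i\|\le2\|q\|/\alpha$. For semidefinite $M$, bounds on a solution and on the starting point suffice.

**3.3 Theorem** (Global rate in the semidefinite case) In addition to the hypotheses of Theorem 3.2, let $M$ be positive semidefinite. Let $0<\delta<1$ and $\mu:=\delta/(2\kappa)$. With probability at least $1-\delta$ the following implication holds. If (1.1) has a solution $z^*$ with $\|z^*\|\le R$, then it is the only solution, and in every run the errors $F_i:=f(z^i)-f(z^*)$ satisfy

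$$F_i-F_{i+1}\ge C^{-1}\min\{\mu F_{i+1},\ \mu^2R^2\}. \tag{3.8}$$

If also $\|z^0\|\le R$, then for every $\varepsilon\in(0,R]$,

$$\|z^i-z^*\|\le\varepsilon\quad\text{whenever}\quad i\ge C\Big(\frac{\kappa^2}{\delta^2}+\frac\kappa\delta\log\frac R\varepsilon\Big).$$

A run that stops does so at $z^*$.

**Proof** Let $q$ satisfy the conclusion of Lemma 2.3. Since $z^*$ minimizes $f$ on the orthant, $z^*=\bar z$. Convexity along rays from $z^*$ extends (2.4) to

$$f(z)-f(z^*)\ge\tfrac\mu2\|z-z^*\|\min\{\|z-z^*\|,R\}\quad\text{for all }z\ge0. \tag{3.9}$$

This proves uniqueness. Every line minimum exists, so a run can stop only with $d^i=0$, and then $z^i=z^*$ by (3.5).

By (3.6), $f(p^i)-f(z^*)\le\tau_i\|p^i-z^*\|$. If $\|p^i-z^*\|\le R$, then (3.9) and (3.4) give $\tau_i^2\ge\mu F_{i+1}/2$. Otherwise (3.9) gives $\tau_i\ge\mu R/2$. In either case (3.8) follows from (3.4).

If $\|z^0\|\le R$, then $\operatorname{res}(z^0)\le4R$. Hence $\tau_0\le CR$ and $F_1\le\tau_0\|p^0-z^*\|\le CR^2$. The second term attains the minimum in (3.8) at most $C/\mu^2$ times. Each other iteration divides the error by at least $1+\mu/C$. The stated number of iterations thus gives $F_i\le\mu\varepsilon^2/2$, and (3.9) gives $\|z^i-z^*\|\le\varepsilon$. ∎

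The following examples use $B^i=\mathrm{Id}$. They show that averaging over $q$, the factor $R/\sigma$ and exponential growth in $\nu$ are all necessary. We do not claim that the powers of $k$ or the additive terms in (1.4) are optimal.

**3.4 Example** (Necessity of averaging and of $R/\sigma$) Let $M=\operatorname{diag}(1,0)$ and $q=(-1,\varepsilon)$. The points

$$z^i=(1+(-1)^i\varepsilon,\ 1-2i\varepsilon)$$

form a run, with stepsize 2 and residual $\sqrt2\,\varepsilon$, as long as $2(i+1)\varepsilon\le1$. The worst case over $q$ is therefore at least of order $1/\varepsilon$.

Now let $\sigma\le1/2$, $\eta:=\sigma/2$ and $M=\operatorname{diag}(1,\eta)$. Let $Q$ be the square of half-width $\sigma$ about $(-1,0)$. With probability $1/4$ the solution $z^*$ has $z_2^*\in[1,2]$. In that case, with $\chi:=(1-\eta)/(1+\eta)$, the points

$$z^i=z^*+\chi^i\big((-1)^i\eta,\ 1\big)$$

form a run with stepsize $2/(1+\eta)$. They have norm less than $R:=4$ and residual $\sqrt2\,\eta\chi^i$. Any function bounding all runs thus has expectation at least a positive absolute multiple of $(R/\sigma)\log(\sigma/(2\varepsilon))$.

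**3.5 Example** (Necessity of exponential growth in $\nu$) Let $\nu$ be large, $k=2\nu+1$, $z=(a,b,y)$ with $a,b\in\mathbb R^\nu$, and $c_j:=\frac14(\frac34)^{j-1}$. Define $M$ and $q$ by

$$4f(z)=\sum_{j=1}^\nu\Big(\tfrac12a_j^2+\tfrac12b_j^2+2a_jb_j+c_jy(a_j-b_j)+\tfrac12c_j^2y^2-\alpha_j^+a_j-\alpha_j^-b_j\Big)+h_0y,$$

where $\alpha_j^\pm\in[1.9,2.1]$ and $|h_0|\le0.1$. Thus $q$ ranges over a cube with $\sigma=1/40$. Since $\|c\|^2\le1/7$, we have $\|4M\|\le3+\sqrt{2/7}<4$. The quadratic form is negative definite on $\{a=-b,\ y=0\}$ and nonnegative on $\{b=0\}$. So $M$ has exactly $\nu$ negative eigenvalues.

Fix any $q$ in the cube. Choose signs $s_j$ successively and put

$$h_j:=h_{j-1}+s_jc_j\alpha_j^{s_j}.$$

For $j<\nu$ take $s_jh_{j-1}\le0$. Inductively, $|h_{j-1}|\le3c_j$ gives $|h_j|\le2.1c_j\le3c_{j+1}$. At the last step take $s_\nu h_{\nu-1}\ge0$. Then $h:=h_\nu$ satisfies

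$$1.9c_\nu\le|h|\le5.1c_\nu.$$

Consider the face on which $b_j=0$ if $s_j=1$ and $a_j=0$ if $s_j=-1$. Call the remaining variable of the $j$th pair $u_j$, and put $\tilde c_j:=s_jc_j$. On this face, up to a constant,

$$4f=\tfrac12\sum_j\big(u_j+\tilde c_jy-\alpha_j^{s_j}\big)^2+hy.$$

The Hessian of this function has the unit null vector $n:=(-\tilde c,1)/\sqrt{1+\|c\|^2}$. It also has a unit eigenvector $\xi=(\xi',0)$ with eigenvalue 1, for any unit $\xi'\perp\tilde c$. The gradient always has the component $t:=h/\sqrt{1+\|c\|^2}$ along $n$.

Start at $y=1$, with $u$ chosen so that this gradient is $t(n+\xi)$. Steepest descent with exact line search on the face subtracts twice the gradient at each step, and the gradient alternates between $t(n\pm\xi)$. Hence $y$ stays in $[1/2,3/2]$ for at least $1/(4|h|)$ iterates.

During that time $1.5\le u_j\le2.5$, because $|h|$ is small. The derivatives of $4f$ in the zero variables are at least $2u_j-c_jy-2.1>0$. These points therefore form a run of Algorithm 3.1. Their norms are at most $R:=3\sqrt k$, and their residuals are $\sqrt2\,|t|/4>\varepsilon:=c_\nu/2$.

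Here $\kappa=O(k^{3/2})$ and $\log(R/\varepsilon)=O(k)$. Nevertheless, every $q\in Q$ has a starting point whose run contains at least a constant multiple of $(4/3)^\nu$ counted iterates.

## 4. Complexity of the Parallel GP-SOR Algorithm

Let the diagonal $D$ of $M$ be positive, and let $I_1,\dots,I_r$ partition the indices among $r$ processors.

**4.1 Parallel GP-SOR Algorithm** [10] In Algorithm 3.1 take $E^i=D^{-1}$. Let $K^i=K$ be block diagonal, its $j$th block being the strictly lower triangular part of $M_{I_jI_j}$. Equation (3.2) then separates into $r$ independent sweeps.

**4.2 Corollary** (Bounds independent of the partition) Let $M$ be symmetric with $\|M\|\le1$ and positive diagonal. Suppose that every block $M_{I_jI_j}$ is positive semidefinite and that $0<\omega<2$. Then Theorem 3.2 holds for Algorithm 4.1, with $C$ bounded by a polynomial in

$$k,\qquad 1/\omega,\qquad 1/(2-\omega),\qquad 1/\min_jM_{jj}$$

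that does not depend on $r$ or on the partition. If $M$ is positive semidefinite, the same is true of Theorem 3.3.

**Proof** For $B=\omega^{-1}D+K$,

$$dBd=\Big(\frac1\omega-\frac12\Big)dDd+\frac12\sum_{j=1}^r d_{I_j}M_{I_jI_j}d_{I_j}.$$

Also, $\|K\|$ is at most the Frobenius norm of $M$, which is at most $\sqrt k$. Hence (3.1) holds with $\gamma=(\frac1\omega-\frac12)\min_jM_{jj}$ and $\beta=\frac1\omega+\sqrt k$. ∎

## 5. Solution of Perturbed Linear Programs

Consider the linear program

$$\min\ cx\quad\text{s.t.}\quad Ax\ge b,\ x\ge0, \tag{5.1}$$

where $A\in\mathbb R^{m\times n}$ and $\|A\|\le1$. Put $k:=m+n$. The dual constraints are $A^Tu+v=c$ and $(u,v)\ge0$.

As in [10], add $\frac\alpha2\|x\|^2$ to the objective and apply GP-SOR to the dual of the regularized program,

$$\min_{z=(u,v)\ge0}\ \tfrac14\|A^Tu+v-c\|^2-\tfrac\alpha2bu. \tag{5.2}$$

We have scaled (5.2) so that its Hessian has norm at most one. The primal iterates are

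$$x^i:=(A^Tu^i+v^i-c)/\alpha.$$

The method requires $\alpha$ to be below a threshold that depends on the data. Theorem 2.2(b) shows that an inverse polynomial value is usually small enough.

**5.1 Theorem** (Linear programs with a fixed constraint matrix) Let $\|A\|\le1$, and let $(c,b)$ be uniform on a compact convex set containing a ball of radius $\sigma\le R$. For $0<\delta<1$ put

$$\kappa:=\frac{kR}{\sigma},\qquad\alpha:=\frac{\delta}{2C_0\sqrt k\,\kappa^2},\qquad P:=\frac{\kappa}{\alpha\delta}.$$

With probability at least $1-\delta$ the following implication holds. If (5.1) has a primal-dual optimal triple with $\|(\bar x,\bar u,\bar v)\|\le R$, then every run of Algorithm 3.1 on (5.2) with $\|z^0\|\le R$ satisfies, for all $\varepsilon\in(0,R]$,

$$\|x^i-\bar x\|\le\varepsilon\quad\text{whenever}\quad i\ge C\big(P^2+P\log(R/\varepsilon)\big).$$

A run that stops has $x^i=\bar x$.

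**Proof** The optimality conditions of (5.1) form an LCP in $(x,u)$ with constant vector $(c,-b)$ and the skew-symmetric matrix

$$\begin{pmatrix}0&-A^T\\A&0\end{pmatrix}.$$

Apply Theorem 2.2(b) with $t=\alpha R=\delta\rho/(2C_0)$. Its conclusion holds with probability at least $1-\delta/2$.

On this event, let $I$ be a complementary index set for $(\bar x,\bar u)$. Since $\|\alpha\bar x\|\le t$, the program with cost $c+\alpha\bar x$ has a primal-dual solution $(x',u')$ with the same index set and norm at most $2R$. Put

$$v':=c+\alpha\bar x-A^Tu'\ge0.$$

Because the index set is the same, $u'(A\bar x-b)=0$ and $v'\bar x=0$. The gradient of (5.2) at $z^*:=(u',v')$ is $\frac\alpha2(A\bar x-b,\bar x)\ge0$, so $z^*$ solves (5.2). Moreover,

$$\|v'\|=\|\bar v+\alpha\bar x+A^T(\bar u-u')\|\le5R,$$

and thus $\|z^*\|\le6R$.

The constant vector of the symmetric LCP associated with (5.2) is

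$$q=-\tfrac12(Ac+\alpha b,\ c).$$

This is an invertible linear function of $(c,b)$ whose inverse has norm at most $5/\alpha$. Hence $q$ is uniform on a compact convex set containing a ball of radius $\alpha\sigma/5$. Apply Theorem 3.3 with this radius, with $6R$ in place of $R$, and with failure probability $\delta/2$. The ratio $\kappa/\delta$ in that theorem becomes $60P$.

Finally, $\|x^i-\bar x\|\le2\|z^i-z^*\|/\alpha$, so accuracy $\alpha\varepsilon/2$ in $z$ suffices. The additional term $P\log(12/\alpha)$ is absorbed by $CP^2$. ∎

If the rows of $A$ are scaled to have norm $1/\sqrt m$, then $\|A\|\le1$ and the diagonal entries of the Hessian of (5.2) are at least $1/(2m)$. By the proof of Corollary 4.2, the bound of Theorem 5.1 for Algorithm 4.1 is then polynomial in $m+n$, $R/\sigma$, $1/\delta$ and $\log(R/\varepsilon)$. This holds for each fixed $\omega\in(0,2)$ and any number of processors.

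## References

1. I. Anagnostides & T. Sandholm: "Convergence of log(1/ε) for gradient-based algorithms in zero-sum games without the condition number: A smoothed analysis", Advances in Neural Information Processing Systems 37, 2024.
2. A. Beck & L. Tetruashvili: "On the convergence of block coordinate descent type methods", SIAM Journal on Optimization 23, 2013, 2037-2060.
3. J. Bolte, A. Daniilidis & A. S. Lewis: "Generic optimality conditions for semialgebraic convex programs", Mathematics of Operations Research 36, 2011, 55-70.
4. R. Cole, C. Hertrich, Y. Tao & L. A. Végh: "A first order method for linear programming parameterized by circuit imbalance", Proceedings of IPCO, 2024.
5. M. G. Crandall, H. Ishii & P.-L. Lions: "User's guide to viscosity solutions of second order partial differential equations", Bulletin of the American Mathematical Society 27, 1992, 1-67.
6. C. Josz: "Global convergence of the gradient method for functions definable in o-minimal structures", arXiv:2303.03534, 2023.
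7. J. A. Kelner & D. A. Spielman: "A randomized polynomial-time simplex algorithm for linear programming", Proceedings of the 38th ACM Symposium on Theory of Computing, 2006, 51-60.
8. Z.-Q. Luo & P. Tseng: "Error bound and convergence analysis of matrix splitting algorithms for the affine variational inequality problem", SIAM Journal on Optimization 2, 1992, 43-54.
9. Z.-Q. Luo & P. Tseng: "Error bounds and convergence analysis of feasible descent methods: A general approach", Annals of Operations Research 46, 1993, 157-178.
10. O. L. Mangasarian & R. De Leone: "Parallel gradient projection successive overrelaxation for symmetric linear complementarity problems and linear programs", University of Wisconsin-Madison, Computer Sciences Technical Report 659, 1986, revised 1987.
11. C. A. Rogers & G. C. Shephard: "Some extremal problems for convex bodies", Mathematika 5, 1958, 93-102.
12. H. Samelson, R. M. Thrall & O. Wesler: "A partition theorem for Euclidean n-space", Proceedings of the American Mathematical Society 9, 1958, 805-807.
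13. R. Schneider: "Convex bodies: The Brunn-Minkowski theory", second edition, Cambridge University Press, 2014.
14. S. Smale: "On the average number of steps of the simplex method of linear programming", Mathematical Programming 27, 1983, 241-262.
15. D. A. Spielman & S.-H. Teng: "Smoothed analysis of algorithms: Why the simplex algorithm usually takes polynomial time", Journal of the ACM 51, 2004, 385-463.
16. P.-W. Wang & C.-J. Lin: "Iteration complexity of feasible descent methods for convex optimization", Journal of Machine Learning Research 15, 2014, 1523-1548.
17. Z. Xiong: "High-probability polynomial-time complexity of restarted PDHG for linear programming", preprint, 2025.
18. Y. Yomdin: "The geometry of critical and near-critical values of differentiable mappings", Mathematische Annalen 264, 1983, 495-515.
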